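# SMOOTH VERIFICATION FOR VISCOSITY SOLUTIONS WITH ONE DIRECTION OF NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that continuous strict viscosity subsolutions of degenerate, possibly non-convex, second order equations are uniform limits of $C^\infty$ strict subsolutions. The operator must satisfy standard Lipschitz, monotonicity and structure conditions, and must diffuse along one smooth non-vanishing vector field. No hypoellipticity is required. We apply this to controlled jump-diffusions and zero-sum games with such a noise, with compact action sets connected by Lipschitz paths, and with a bounded continuous viscosity solution. A single locally Lipschitz Markov feedback then achieves the dynamic programming inequality up to $\varepsilon$, for all initial data, stopping times and opposing controls. Under Isaacs' condition, this gives $\varepsilon$-saddle points in pure feedbacks. Two examples show that the approximation can fail if the noise is absent, or if the opponent can rotate it freely.

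**Key words.** Dynamic programming, viscosity solutions, verification, degenerate diffusions, Markov feedbacks, stochastic differential games.

**AMS subject classifications.** Primary 49L25, 93E20; secondary 49N35, 35J70, 91A15.

## 1. Introduction.

Consider a Markov process $X$ steered by two players. The first chooses $u\in U$ in order to maximize $\mathbb E[f(X_T)]$, and the second chooses $y\in Y$ in order to minimize it. Standard stochastic control corresponds to a singleton $Y$. If $\mathcal A^{u,y}$ denotes the generator of $X$, the dynamic programming equation for the lower value is
$$\partial_tV+\max_{u\in U}\min_{y\in Y}\mathcal A^{u,y}V=0.\tag{1.1}$$

When $V$ is smooth and the maximizer $\alpha(t,x)$ in (1.1) is Lipschitz, Itô's formula gives
$$V(t,x)\le \mathbb E\big[V(\theta,X^{\alpha}_\theta)\,\big|\,X^\alpha_t=x\big]\tag{1.2}$$
for all initial data, all stopping times $\theta$ and all controls of the opponent. This is the classical verification argument, see [10]. It involves no measurable selection, and it produces one feedback with a well-posed closed loop.

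For degenerate diffusions, $V$ is in general not smooth. Bouchard and Touzi [5] showed that the viscosity property can still be derived without measurable selection. They replace $V$ by its upper-semicontinuous minorants and paste countably many controls. The control obtained in this way depends on the initial data and on $\theta$, and it is not a Markov feedback.

The purpose of this paper is to carry out the pasting on the minorants themselves, inside the class of smooth subsolutions. We show that this is possible as soon as
$$\sigma\sigma'\ \ge\ \xi\xi'\quad\text{for one smooth vector field }\xi\text{ without zeros},\tag{1.3}$$
where $\sigma$ is the diffusion coefficient. The dimension is arbitrary, and the field $\xi$ need not interact with the controlled coordinates. Our main result, Theorem 3.3, states that under (1.3) and the usual regularity conditions:

> every continuous strict viscosity subsolution is a uniform limit of $C^\infty$ strict subsolutions.

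The maximizing action is selected smoothly at the same time, along a curve in $U$. If $U$ is connected by Lipschitz paths, (1.2) therefore holds up to $\varepsilon$ for one locally Lipschitz feedback. Without noise the approximation is impossible, already for $|v'|\ge 1/2$ on an interval.

For Bellman equations, *super*solutions form a convex set and can be mollified, see Fleming and Vermes [12] and Krylov [17]. They bound $V$ from above but provide no control. The lack of smooth subsolutions is a well-known obstacle, which Barles and Jakobsen [1] circumvent by switching systems. For non-convex equations neither side can be mollified, and solutions may be non-classical even under uniform ellipticity [19]. In the uniformly elliptic case, Krylov [18] constructs one-sided approximations with bounded second derivatives, and Caffarelli and Silvestre [6] construct classical solutions of nearby nonlocal equations. Both arguments use ellipticity in every direction.

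Nearly optimal Markov controls are constructed in Krylov [15, Chapter 5] under nondegeneracy or additional structure. In the general degenerate case, his strategies depend on an auxiliary process [15, 16]. Lipschitz feedbacks are treated by Pradhan and Yüksel [21] for nondegenerate diffusions, and by Bokanowski, Chassagneux, Scaratti and Warin [4] in discrete time for a given initial law. Degenerate games are usually formulated with non-anticipative strategies [11, 24], elementary path-dependent strategies [23], or weak solutions [20]. For deterministic games, continuous feedbacks are known to be insufficient [14].

The proof borrows three devices. The first is Ishii's version of Perron's method [13], applied to a restricted class of subsolutions as in Bayraktar and Sîrbu [2]. The second is Richberg's gluing by regularized maxima [22, 9]. The third is an elementary case of Thom's transversality theorem. Regularized maxima do not preserve subsolutions of a non-convex inequality. The new step is to repair this defect by a small correction with a large second derivative along $\xi$. Its inductive construction is analogous to Catlin's construction of plurisubharmonic functions with large Hessians [7].

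Section 2 fixes the notation, and Section 3 contains the approximation theorem. Section 4 examines the noise condition. Section 5 gives the applications to control problems and games.

## 2. The dynamic programming equation.

Let $\mathcal O$ be an open subset of $\mathbb R^n$. In parabolic problems, time is one of the coordinates of $z\in\mathcal O$. We denote by $\mathbb S^n$ the symmetric matrices, with the operator norm. *Smooth* means $C^\infty$, and *near $S$* means on an open neighbourhood of $S$.

We are given a family of operators
$$G^\lambda:\mathcal O\times\mathbb R\times\mathbb R^n\times\mathbb S^n\to\mathbb R,\quad\lambda\in\mathbb R,\qquad H:=\sup_{\lambda\in\mathbb R}G^\lambda .$$
The index $\lambda$ will parametrize a curve of actions. A single equation corresponds to $G^\lambda=H$ for all $\lambda$. We write $G^\lambda[\varphi](z):=G^\lambda(z,\varphi(z),D\varphi(z),D^2\varphi(z))$, and similarly for $H$.

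Our sign convention is that of (1.1). A locally bounded upper-semicontinuous function $v$ is a *viscosity subsolution* if
$$H(z,v(z),D\varphi(z),D^2\varphi(z))\ge0\tag{2.1}$$
whenever $\varphi$ is smooth and $v-\varphi$ has a local maximum at $z$. It is *strict* if, near each point, the right-hand side of (2.1) can be replaced by a positive constant. Supersolutions are defined symmetrically.

DEFINITION 2.1. A *strict pair* on an open set is a pair $(w,\ell)$ of smooth real functions such that $z\mapsto G^{\ell(z)}[w](z)$ is locally bounded from below by a positive constant.

In particular, a strict pair satisfies $H[w]>0$.

The effect of adding a smooth function $\chi$ is measured by
$$\mathcal E[\chi](z):=\inf_{\lambda,r,p,A}\Big\{G^\lambda\big(z,r+\chi(z),p+D\chi(z),A+D^2\chi(z)\big)-G^\lambda(z,r,p,A)\Big\}.$$
By definition,
$$\mathcal E[\chi_1+\chi_2]\ge\mathcal E[\chi_1]+\mathcal E[\chi_2],\qquad G^\lambda[\varphi+\chi]\ge G^\lambda[\varphi]+\mathcal E[\chi].\tag{2.2}$$
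The second inequality also holds for $H$, and it extends to viscosity subsolutions in place of $\varphi$.

## 3. Smooth approximation of viscosity subsolutions.

We shall work under the following local conditions.

**Assumption A** *Every point of $\mathcal O$ has an open neighbourhood $Q$ on which the following holds, uniformly in $\lambda$.*

**A1** (Regularity) *$G^\lambda(\cdot,0,0,0)$ is bounded. The map $G^\lambda$ is non-increasing in $r$ and $L$-Lipschitz in each of $r,p,A$. For fixed $(r,p,A)$, the maps $G^\lambda(\cdot,r,p,A)$ are equicontinuous.*

**A2** (Structure) *For each $R>0$ there is a modulus $\omega$ such that*
$$G^\lambda(z,r,k(z-z'),A)-G^\lambda(z',r,k(z-z'),A')\le\omega\big(k|z-z'|^2+|z-z'|\big)$$
*whenever $z,z'\in Q$, $|r|\le R$, $k>0$ and*
$$-3k\begin{pmatrix}I&0\\0&I\end{pmatrix}\le\begin{pmatrix}A&0\\0&-A'\end{pmatrix}\le3k\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.\tag{3.1}$$

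**A3** (Noise) *There are finitely many smooth vector fields $\xi_1,\dots,\xi_m$ on $Q$, each without zeros, such that*
$$G^\lambda(z,r,p,A+N)\ge G^\lambda(z,r,p,A)+\min_{j\le m}\langle N\xi_j(z),\xi_j(z)\rangle\quad\text{for all }N\ge0 .$$

REMARK 3.1. A2 is condition (3.14) of Crandall, Ishii and Lions [8]. Condition (1.3) gives A3 with $m=1$. Allowing $m>1$ lets the direction of the noise depend on the actions, within a finite list.

By A1, $H$ is finite and continuous. By A1 and A3, for every $N\ge0$,
$$\mathcal E[\chi]\ge\min_j\langle N\xi_j,\xi_j\rangle-L\big(|\chi|+|D\chi|+|D^2\chi-N|\big)\quad\text{on }Q.\tag{3.2}$$
Taking $N=0$ shows that strictness on a compact set is preserved by perturbations which are small in $C^2$.

REMARK 3.2. Assumption A involves no convexity. It is inherited by the single operator $H$, and by $\hat H(z,r,p,A):=-H(z,-r,-p,-A)$. Every statement on subsolutions of $H$ therefore has a counterpart for supersolutions.

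We can now state the approximation theorem.

THEOREM 3.3. *Let Assumption A hold, and let $v$ be a continuous strict viscosity subsolution on $\mathcal O$. Then, for every continuous function $\varepsilon:\mathcal O\to(0,\infty)$, there is a strict pair $(w,\ell)$ on $\mathcal O$ such that $|w-v|<\varepsilon$.*

We first derive a description of viscosity solutions in classical terms.

COROLLARY 3.4. *Let Assumption A hold. Suppose that there is a bounded smooth function $b$ such that, for each $\eta>0$, $\mathcal E[\eta b]$ is locally bounded from below by a positive constant. Then a continuous function $v$ is a viscosity solution of $H=0$ if and only if, for every $\varepsilon>0$, there are smooth functions $w^-,w^+$ with*
$$H[w^-]>0>H[w^+]\quad\text{and}\quad v-\varepsilon\le w^-\le v\le w^+\le v+\varepsilon\quad\text{on }\mathcal O.$$

*Proof.* Sufficiency is the stability of viscosity solutions under uniform convergence. Conversely, $v+\eta b$ is a strict subsolution by (2.2). For small $\eta$, Theorem 3.3 gives a smooth $w$ with $H[w]>0$ and $|w-v|\le\varepsilon/2$. Since $H$ is non-increasing in $r$, we may take $w^-:=w-\varepsilon/2$. The same argument for $-v$ and $\hat H$ gives $-w^+$. □

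One may take $b=-1$ for discounted equations, $b=t$ for parabolic equations on a bounded time interval, and $b=|z|^2$ for equations $F(D^2v)=0$ on a bounded set.

The proof of Theorem 3.3 rests on three lemmas, in which Assumption A is in force. Call a compact set $Z\subset\mathcal O$ *negligible* if, for every open set $D$ with $Z\subset D\subset\mathcal O$ and all $\tau,M>0$, there is $\chi\in C_c^\infty(D)$ such that
$$|\chi|\le\tau\ \text{ and }\ \mathcal E[\chi]\ge-\tau\ \text{ on }\mathcal O,\qquad \mathcal E[\chi]\ge M\ \text{ near }Z.$$
Let $\mathcal P$ be the finite dimensional space of polynomials on $\mathbb R^n$ of degree at most $n$.

LEMMA 3.5. *Let $\psi$ be smooth near a compact set $C\subset\mathcal O$. Then $C\cap\{\psi+P=0\}$ is negligible for Lebesgue-almost every $P\in\mathcal P$.*

*Proof.* By (2.2), finite unions of negligible sets are negligible. We may therefore assume that $C$ lies in one neighbourhood $Q$ as in Assumption A, and that $\psi$ is smooth on $Q$.

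**1.** Let $\xi$ be one of the fields $\xi_j$, and write $\xi\varphi:=\langle\xi,D\varphi\rangle$. Consider
$$\Psi:Q\times\mathcal P\to\mathbb R^{n+1},\qquad\Psi(z,P):=\big(\xi^k(\psi+P)(z)\big)_{0\le k\le n}.$$
Fix $z$ and set $q(z'):=\langle\xi(z),z'-z\rangle$. Then $\xi^k(q^i)(z)$ vanishes for $k<i$, and equals $i!\,|\xi(z)|^{2i}\neq0$ for $k=i$. Hence the affine map $\Psi(z,\cdot)$ is onto.

It follows that $\Psi^{-1}(0)$ is a submanifold of dimension $\dim\mathcal P-1$, so its projection on $\mathcal P$ is a null set. Fix $P$ outside the $m$ null sets obtained in this way. Let $Z:=C\cap\{\psi+P=0\}$, and let $D$ be open with $Z\subset D\subset Q$.

**2.** Keep $\xi$ fixed. Say that a compact set $Z'\subset Z$ is *$\xi$-small* if, for all $\tau,M>0$, there is $\chi\in C^\infty_c(D)$ with
$$|\chi|+|D\chi|\le\tau,\qquad N:=D^2\chi+\tau I\ge0,\qquad\langle N\xi,\xi\rangle>M\ \text{ on }Z'.\tag{3.3}$$
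Set $\zeta_k:=\xi^k(\psi+P)$ and $Z_k:=C\cap\{\zeta_0=\dots=\zeta_k=0\}$. By Step 1, $Z_n$ is empty. We prove by downward induction that every $Z_k$ is $\xi$-small.

Let $(\chi_1,N_1)$ satisfy (3.3) for $Z_{k+1}$, with parameters $(\tau/2,M)$. The compact set
$$Z':=Z_k\cap\{\langle N_1\xi,\xi\rangle\le M\}$$
does not meet $Z_{k+1}$. Hence $|\zeta_{k+1}|\ge c$ on $Z'$ for some $c>0$.

Take $\rho\in C_c^\infty(D)$ with $\rho\ge0$ and $\rho=1$ near $Z$. For $\kappa>0$ and $\delta\in(0,1]$, put
$$\chi_2:=\kappa\,\rho\;h_\delta(\zeta_k),\qquad h_\delta(s):=\sqrt{s^2+\delta^2}.$$
We have $h_\delta(s)\le|s|+1$ and $|h_\delta'|\le1$. So there is a constant $K$, independent of $\kappa$ and $\delta$, such that
$$|\chi_2|+|D\chi_2|\le K\kappa,\qquad D^2\chi_2\ge\kappa\rho\,h''_\delta(\zeta_k)\,D\zeta_k\otimes D\zeta_k-K\kappa I .$$
Choose $\kappa$ with $K\kappa\le\tau/2$. Then $N_2:=D^2\chi_2+\frac\tau2I\ge0$. On $Z'$ we have $\zeta_k=0$ and $\langle\xi,D\zeta_k\rangle=\zeta_{k+1}$, so that
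$$\langle N_2\xi,\xi\rangle\ge\kappa c^2/\delta>M\quad\text{for small }\delta.$$
Thus $\chi_1+\chi_2$ satisfies (3.3) for $Z_k$.

**3.** By Step 2, $Z=Z_0$ is $\xi_j$-small for every $j$. Let $\chi$ be the sum of the $m$ corresponding functions, and let $N:=D^2\chi+m\tau I$. Then $N\ge0$. Moreover, $\min_j\langle N\xi_j,\xi_j\rangle>M$ on $Z$, hence near $Z$. By (3.2), $\mathcal E[\chi]\ge-2Lm\tau$ everywhere, and $\mathcal E[\chi]\ge M-2Lm\tau$ near $Z$. Since $\tau$ and $M$ are arbitrary, $Z$ is negligible. □

The next lemma replaces the stability of controls under bifurcation used in [5].

LEMMA 3.6. (Pasting) *Let $S$ be relatively closed in $\mathcal O$. Let $(D_i)$ be a family of open sets with compact closures in $\mathcal O$, which covers $S$ and is locally finite in $\mathcal O$. For each $i$, let $(\varphi_i,\ell_i)$ be a strict pair near $\bar D_i$. Set $\Phi(z):=\max\{\varphi_i(z):z\in D_i\}$, and assume that*
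$$\varphi_i<\Phi\quad\text{on }S\cap\partial D_i,\ \text{ for every }i.\tag{3.4}$$
*Then, for every continuous $\varepsilon:\mathcal O\to(0,\infty)$, there is a strict pair $(w,\ell)$ near $S$ with $|w-\Phi|<\varepsilon$ on $S$.*

*Proof.* The family is at most countable, and each $\bar D_i$ meets finitely many $\bar D_j$. Each smallness requirement below involves finitely many parameters, and each parameter is subject to finitely many requirements. They can therefore be met simultaneously.

**1.** The function $\Phi$ is lower-semicontinuous, so (3.4) holds with a positive margin on each compact set $S\cap\partial D_i$. We successively add to each $\varphi_i$ a small polynomial given by Lemma 3.5. This preserves strictness near $\bar D_i$ and (3.4), changes $\Phi$ by less than $\varepsilon/3$, and makes all the sets
$$Z_{ij}:=\bar D_i\cap\bar D_j\cap\{\varphi_i=\varphi_j\},\qquad i<j,$$
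negligible. We keep the same notation for the modified functions. Fix $c_i\in(0,1]$ with $G^{\ell_i}[\varphi_i]\ge2c_i$ on $\bar D_i$.

**2.** Let $(\vartheta_i)$ be independent random variables with a smooth even density supported in $[-1,1]$. Given $\delta_i\in(0,1]$ and a finite set $J$ of indices, define the regularized maximum
$$\mathsf M_J(a):=\mathbb E\Big[\max_{i\in J}(a_i+\delta_i\vartheta_i)\Big].$$
This function is smooth and convex. Its partial derivatives $p_i$ are non-negative and sum to one. It differs from $\max_Ja_i$ by at most $\max_J\delta_i$, and $\mathsf M_{\{i\}}(a)=a_i$. Where $a_i+\delta_i<a_j-\delta_j$ for some $j\in J$, the index $i$ may be deleted and $p_i=0$.

With $J(z):=\{i:z\in D_i\}$, set
$$\hat w(z):=\mathsf M_{J(z)}\big((\varphi_i(z))_i\big),\qquad\ell(z):=\sum_{i\in J(z)}p_i(z)\ell_i(z),$$
where the $p_i$ are evaluated at $(\varphi_i(z))_i$.

Let $z\in S$. For $z'$ near $z$, the set $J(z')$ contains $J(z)$, and every additional index $i$ satisfies $z\in\partial D_i$. By (3.4), if the $\delta_i$ are small enough, these additional indices may be deleted near $z$. Hence, near $z$, the functions $\hat w$ and $\ell$ are given by the above formulas with the fixed index set $J(z)$. They are thus smooth near $S$.

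On this neighbourhood of $S$, convexity gives
$$D\hat w=\sum_ip_iD\varphi_i,\qquad D^2\hat w\ge\sum_ip_iD^2\varphi_i .$$
By A1 and A3, there are constants $K_i$, *independent of the $\delta_j$*, such that in this neighbourhood
$$G^\lambda[\hat w]\ge-K_i\quad\text{on }D_i,\text{ for all }\lambda.\tag{3.5}$$

**3.** Enlarge the sets $\bar D_i$ to a locally finite family of open sets $D_i'$ with compact closures in $\mathcal O$. Since $Z_{ij}$ is negligible, there are $\chi_{ij}\in C_c^\infty(D_i'\cap D_j')$ and an open set $O_{ij}\supset Z_{ij}$ with
$$|\chi_{ij}|\le\tau_{ij},\qquad\mathcal E[\chi_{ij}]\ge-\tau_{ij},\qquad\mathcal E[\chi_{ij}]\ge K_i+2\ \text{ on }O_{ij}.$$
The sum $\chi:=\sum_{i<j}\chi_{ij}$ is locally finite. For small enough $\tau_{ij}$, we have $|\chi|<\varepsilon/3$ and, by (2.2),
$$\mathcal E[\chi]\ge-c_i\ \text{ on }\bar D_i,\qquad\mathcal E[\chi]\ge K_i+1\ \text{ on }\bar D_i\cap O_{ij}.\tag{3.6}$$

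**4.** We only now fix the $\delta_i$. We take them small enough for Step 2, and so that $|\hat w-\Phi|<\varepsilon/3$ and
$$\bar D_i\cap\bar D_j\cap\{|\varphi_i-\varphi_j|\le\delta_i+\delta_j\}\subset O_{ij},\qquad i<j.\tag{3.7}$$
The last condition can be met by compactness.

Set $w:=\hat w+\chi$. Consider a point near $S$, and an index $i$ for which $\varphi_i$ is largest at this point. There are two cases.

If $\varphi_i-\delta_i>\varphi_j+\delta_j$ for all the other indices $j$, then $(\hat w,\ell)=(\varphi_i,\ell_i)$ locally. By (2.2) and (3.6), $G^\ell[w]\ge c_i$.

Otherwise, the point belongs to one of the sets on the left of (3.7). Then (2.2), (3.5) and (3.6) give $G^\ell[w]\ge1$.

Hence $(w,\ell)$ is a strict pair near $S$. The three errors of size less than $\varepsilon/3$ give the required bound. □

With Lemma 3.6, Perron's method can be run among strict pairs.

LEMMA 3.7. *Every point of $\mathcal O$ has a neighbourhood in which each closed ball $\bar B$ has the following property. If $v$ is a strict viscosity subsolution near $\bar B$, and $h$ is continuous with $v<h$ on $\bar B$, then there is a strict pair $(w,\ell)$ near $\bar B$ with $v<w<h$ on $\bar B$.*

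*Proof.* **1.** Choose the neighbourhood inside $Q$, so that $\min_j|\xi_j|^2\ge\kappa>0$ on it. Shrink it so that the radius $R$ of every ball it contains satisfies $L(R^2+2R)\le\kappa$. If $B$ has center $z_B$ and $b(z):=|z-z_B|^2-R^2$, then (3.2) yields
$$\mathcal E[Kb]\ge K\kappa\quad\text{on }\bar B,\ \text{ for all }K>0 .$$
For small $\eta>0$, the function $\tilde v:=v+\eta$ satisfies $\tilde v<h$ on $\bar B$. It is also a subsolution near $\bar B$ with a constant $c>0$ on the right of (2.1).

Since $h-\tilde v$ has a positive minimum on $\bar B$, there is a smooth $\varphi_0$ with $\tilde v<\varphi_0<h$ on $\bar B$. For large $K$, the function $w_0:=\varphi_0+Kb$ forms a strict pair with $\ell_0:=0$ near $\bar B$.

Let $\mathcal W$ be the set of strict pairs $(w,\ell)$ near $\bar B$ such that $w<h$ on $\bar B$. Define
$$\bar w:=\sup_{(w,\ell)\in\mathcal W}w\quad\text{on }\bar B.$$
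Then $\bar w$ is lower-semicontinuous, $w_0\le\bar w\le h$, and $\bar w>\tilde v$ on $\partial B$.

**2.** We claim that, for every compact $C\subset\bar B$ and every upper-semicontinuous $\varphi$ on $C$,
$$\varphi<\bar w\text{ on }C\quad\Longrightarrow\quad\varphi<w\text{ on }C\ \text{ for some }(w,\ell)\in\mathcal W.\tag{3.8}$$
The sets $\{w>\varphi\}$ are open in $C$, so finitely many of them cover $C$. The maximum of the corresponding functions lies above $\varphi$ on $C$ and below $h$ on $\bar B$, with positive margins. It remains to apply Lemma 3.6 with $S=\bar B$, taking for each $D_i$ the same slightly larger ball.

**3.** Let $z_0\in B$ satisfy $\bar w(z_0)<h(z_0)$. Let $\varphi$ be smooth, with $\varphi\le\bar w$ near $z_0$ and $\varphi(z_0)=\bar w(z_0)$. We claim that $H[\varphi](z_0)\le0$.

If not, $G^\lambda[\varphi](z_0)>0$ for some $\lambda$. Choose a small ball $D$ centered at $z_0$, with $\bar D\subset B$, and then a small $\eta'>0$. The function
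$$\phi(z):=\varphi(z)-|z-z_0|^4+\eta'$$
then satisfies $G^\lambda[\phi]>0$ and $\phi<h$ on $\bar D$, and $\phi<\bar w$ on $\partial D$.

By (3.8), some $(w,\ell)\in\mathcal W$ satisfies $w>\phi$ on $\partial D$. We paste $(w,\ell)$ with the pair $(\phi,\lambda)$ on $D$, using Lemma 3.6 with $S=\bar B$ and a small error. The result is an element of $\mathcal W$ whose value at $z_0$ exceeds $\bar w(z_0)$, a contradiction.

**4.** We show that $\tilde v\le\bar w$. Suppose that $\max_{\bar B}(\tilde v-\bar w)>0$. Let $(z_k,z_k')$ maximize
$$\tilde v(z)-\bar w(z')-\tfrac k2|z-z'|^2\quad\text{over }\bar B\times\bar B.$$
By [8, Lemma 3.1], $k|z_k-z_k'|^2\to0$. Along a subsequence, both points converge to a maximizer of $\tilde v-\bar w$, which lies in $B$ by Step 1.

Put $r_k:=\bar w(z'_k)$ and $p_k:=k(z_k-z_k')$. The sequence $(r_k)$ is bounded, and $r_k<\tilde v(z_k)$. Since $\min_{\bar B}(h-\tilde v)>0$, it follows that $r_k<h(z_k')$ for large $k$.

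By [8, Theorem 3.2], there are matrices $A_k,A_k'$ satisfying (3.1), such that $(p_k,A_k)$ is in the closed superjet of $\tilde v$ at $z_k$ and $(p_k,A_k')$ is in the closed subjet of $\bar w$ at $z_k'$. Step 3 extends to this closed subjet, because $H$ and $h$ are continuous. Using the monotonicity in $r$ and A2, we obtain
$$c\le H(z_k,r_k,p_k,A_k)-H(z_k',r_k,p_k,A_k')\le\omega\big(k|z_k-z_k'|^2+|z_k-z_k'|\big)\to0,$$
which is impossible.

Therefore $v<\tilde v\le\bar w$ on $\bar B$. We conclude by applying (3.8) to $\varphi=v$. □

*Proof.* [**Theorem 3.3**] Choose a locally finite family of balls $B_i$, with closures as in Lemma 3.7, such that the concentric balls $B_i'$ of half the radius cover $\mathcal O$. Let $\rho_i\in C_c^\infty(B_i)$ take values in $[0,1]$, with $\rho_i=1$ on $B'_i$. For small $\eta_i>0$, we have $\eta_i<\varepsilon/2$ on $\bar B_i$, and
$$v_i:=v+\eta_i(\rho_i-1)$$
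is a strict subsolution near $\bar B_i$.

Since $v_i$ is continuous, Lemma 3.7 provides a strict pair $(\varphi_i,\ell_i)$ near $\bar B_i$ with $v_i<\varphi_i<v_i+\eta_i$ on $\bar B_i$. In particular, $\varphi_i>v$ on $B_i'$ and $\varphi_i<v$ on $\partial B_i$.

The function $\Phi(z):=\max\{\varphi_i(z):z\in B_i\}$ therefore satisfies $v<\Phi<v+\varepsilon/2$, and (3.4) holds with $S=\mathcal O$. Lemma 3.6, applied with error $\varepsilon/2$, completes the proof. □

REMARK 3.8. (*Scope*) No boundary condition, growth condition or global comparison principle has been used. On the other hand, the proof gives no bound on the derivatives of $w$. We do not claim that $H[w]$ is small.

## 4. On the noise condition.

The operators in this section satisfy A1 and A2 and are non-decreasing in the Hessian. The first example shows that A3 cannot be dropped.

EXAMPLE 4.1. Let $\mathcal O=(-2,2)$ and $H:=|p|-\frac12$. The function $v(z)=|z|$ is a strict subsolution, because no test function touches it from above at the origin. A smooth $w$ with $|w-v|<\frac12$ has an interior minimum on $[-1,1]$, and $H[w]=-\frac12$ at this point.

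Now add a second variable and consider $|p_1|-\frac12+\kappa A_{22}$, for any $\kappa>0$. Theorem 3.3 applies to $v(z)=|z_1|$, although the noise is tangent to the singular set of $v$.

One might hope that it is enough for every action to produce some noise. This is false when the opponent can choose its direction freely.

PROPOSITION 4.2. *On $\mathcal O=(-2,2)^2$, let*
$$H(p,A):=\min_{|y|=1}\langle Ay,y\rangle+\min(|p|,1)-\tfrac12 .$$
*Then $v(z)=|z_1|$ is a strict viscosity subsolution, but it is not a uniform limit of $C^2$ subsolutions.*

*Proof.* A test function can touch $v$ from above only where $z_1\neq0$. There $|D\varphi|=1$ and $D^2\varphi\ge0$, so $H[\varphi]\ge\frac12$.

Suppose that $w_k\to v$ uniformly, with $w_k\in C^2$ and $H[w_k]\ge0$. Then $D^2w_k\ge-\frac12I$, so the functions $w_k+|z|^2/4$ are convex. Consequently, if $z^k\to z\in\mathcal O$, the sequence $Dw_k(z^k)$ is bounded and its limit points are subgradients of $v$ at $z$. Thus $\partial_2w_k\to0$ uniformly on $[-1,1]^2$, and $\partial_1w_k\to\pm1$ uniformly on the sides $z_1=\pm1$.

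For large $k$, the vector field
$$F:=\big(\partial_1w_k,\ \partial_2w_k-z_2/5\big)$$
is therefore homotopic to $(z_1,-z_2)$ without zeros on the boundary of the square. Its degree is $-1$.

At a zero of $F$ in the square we have $|Dw_k|\le\frac15$, whence $D^2w_k\ge\frac3{10}I$. So $DF$ is positive definite at every zero, and the degree is non-negative. This is a contradiction. □

## 5. Application to controlled Markov jump-diffusions.

We take the dynamics of [5, Section 5] and add a second player. The coefficients are given on the time interval $[-1,T]$, which only serves to make $t=0$ an interior time. We set $\mathcal O:=(-1,T)\times\mathbb R^d$ and $z=(t,x)$.

### 5.1. Problem formulation and verification of Assumption A.

Let $W$ be a Brownian motion and $\mathsf N$ an independent Poisson random measure, on an arbitrary filtered probability space. The intensity of $\mathsf N$ is $\pi(de)\,dt$, where $\pi$ is a finite measure on a mark space $E$. Let $U$ and $Y$ be compact subsets of Euclidean spaces.

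Given predictable controls $\nu$ and $\tilde\nu$, with values in $U$ and $Y$, the state $X^{\nu,\tilde\nu}_{t,x}$ solves
$$dX_s=\mu(s,X_s,\nu_s,\tilde\nu_s)\,ds+\sigma(s,X_s,\nu_s,\tilde\nu_s)\,dW_s+\int_E\beta(s,X_{s-},\nu_s,\tilde\nu_s,e)\,\mathsf N(de,ds),\quad X_t=x.\tag{5.1}$$
The maps $\mu$ and $\sigma$ are Lipschitz. The map $\beta$ is measurable, and is Lipschitz with linear growth in $(t,x,u,y)$, uniformly in $e$. We shall use two further conditions.

**(N)** *Near each point of $\mathcal O$, there are finitely many smooth $\mathbb R^d$-valued maps $\xi_1,\dots,\xi_m$, each without zeros, such that for every $(z,u,y)$ we have $\sigma\sigma'(z,u,y)\ge\xi_j\xi_j'(z)$ for at least one $j$.*

**(C)** *Any two points of $U$ are joined by a Lipschitz path in $U$.*

Condition (N) holds if one column of $\sigma$ is smooth, uncontrolled and nowhere zero. That column may also be multiplied by a controlled scalar which is bounded away from zero. Nothing more is required of the other columns. This includes Langevin systems with additive noise in a single velocity coordinate.

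Under (C), we join successive terms of a dense sequence to obtain a locally Lipschitz curve $\gamma:\mathbb R\to U$ with dense range. If $U$ is convex, $\gamma$ can be chosen smooth.

A *feedback* is a locally Lipschitz map $\alpha:\mathcal O\to U$. For every $\tilde\nu$, equation (5.1) with $\nu_s=\alpha(s,X_{s-})$ has locally Lipschitz coefficients with linear growth. It has a unique strong solution on $[t,T)$. This solution extends to $T$ since $\nu$ is bounded, and we denote it by $X_{t,x}^{\alpha,\tilde\nu}$.

Set
$$\mathcal L^{u,y}\varphi:=\partial_t\varphi+\langle\mu,D_x\varphi\rangle+\tfrac12\mathrm{Tr}[\sigma\sigma'D_x^2\varphi],\qquad\mathcal I^{u,y}\varphi(t,x):=\int_E\big(\varphi(t,x+\beta)-\varphi(t,x)\big)\,\pi(de).$$
The dynamic programming equation is
$$\max_{u\in U}\min_{y\in Y}\big\{\mathcal L^{u,y}V+\mathcal I^{u,y}V\big\}=0\quad\text{on }\mathcal O.\tag{5.2}$$
For bounded continuous $V$, we understand (5.2) in the viscosity sense, with the test function in $\mathcal L$ and $V$ itself in $\mathcal I$. This is equivalent to inserting global test functions in both terms. Indeed, $\pi$ is finite, and $V$ can be approximated boundedly by test functions with a prescribed germ at the contact point.

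Given such a $V$, define local operators by
$$G^\lambda[\varphi]:=\min_{y\in Y}\big\{\mathcal L^{\gamma(\lambda),y}\varphi+\mathcal I^{\gamma(\lambda),y}V\big\}.\tag{5.3}$$
Since $\gamma$ has dense range, $\sup_\lambda G^\lambda$ is the operator in (5.2).

These operators satisfy Assumption A. The term $\mathcal I^{u,y}V(z)$ is continuous in $(z,u,y)$ by dominated convergence, and A1 follows. Condition A2 follows from the Lipschitz continuity of $\mu$ and $\sigma$, as in [8, Example 3.6]. Finally, (N) gives A3 with the fields $(0,\xi_j)/\sqrt2$.

### 5.2. Dynamic programming with a single feedback.

We now return to (1.2).

THEOREM 5.1. *Let (N) and (C) hold. Let $V$ be bounded and continuous on $(-1,T]\times\mathbb R^d$, and a viscosity subsolution of (5.2). Then, for every $\varepsilon>0$, there is a feedback $\alpha$ such that*
$$V(t,x)\le\mathbb E\big[V\big(\theta,X^{\alpha,\tilde\nu}_{t,x}(\theta)\big)\big]+\varepsilon\tag{5.4}$$
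*for all $(t,x)\in\mathcal O$, all controls $\tilde\nu$, and all stopping times $\theta$ with values in $[t,T]$. If $U$ is convex, $\alpha$ can be chosen smooth.*

*Proof.* Let $\eta>0$. The function $v:=V-\eta(T-t)$ is a strict subsolution for the family $G^\lambda-\eta/2$, which also satisfies Assumption A. Choose $\eta'\in(0,\eta]$ with $2\pi(E)\eta'\le\eta/2$. Theorem 3.3 gives smooth functions $w,\ell$ on $\mathcal O$ with
$$|w-v|<\eta',\qquad G^{\ell}[w]>\eta/2 .$$
Set $\alpha:=\gamma\circ\ell$. Since $\mathcal I^{u,y}v=\mathcal I^{u,y}V$, we have $\mathcal I^{u,y}w\ge\mathcal I^{u,y}V-\eta/2$. Consequently,
$$\big(\mathcal L^{\alpha(z),y}+\mathcal I^{\alpha(z),y}\big)w(z)>0\quad\text{for all }z\in\mathcal O,\ y\in Y .$$
Let $X:=X^{\alpha,\tilde\nu}_{t,x}$. By Itô's formula, $w(s,X_s)$ is a local submartingale on $[t,T)$. It is bounded, so it is a submartingale. As $|w-V|\le(T+2)\eta$, optional sampling gives
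$$V(t,x)\le\mathbb E\big[V(\theta\wedge s,X_{\theta\wedge s})\big]+2(T+2)\eta\qquad\text{for }t\le s<T .$$
Almost surely, $X$ does not jump at $T$. We obtain (5.4) by letting $s\uparrow T$ and taking $\eta$ small. □

Let $f$ be bounded and continuous, and put $J(t,x;\nu,\tilde\nu):=\mathbb E[f(X^{\nu,\tilde\nu}_{t,x}(T))]$. Feedbacks of the second player are defined as above, with values in $Y$. By *Isaacs' condition* we mean that the maximum and the minimum of $\mathcal L^{u,y}\varphi+\mathcal I^{u,y}V$ commute for every smooth $\varphi$.

COROLLARY 5.2. *Let (N) hold, and let both $U$ and $Y$ satisfy (C). Let $V$ be a bounded continuous viscosity solution of (5.2) with $V(T,\cdot)=f$, and assume Isaacs' condition. Then, for every $\varepsilon>0$, there are feedbacks $\alpha$ and $\tilde\alpha$ such that*
$$J(t,x;\nu,\tilde\alpha)-\varepsilon\le V(t,x)\le J(t,x;\alpha,\tilde\nu)+\varepsilon$$
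*for all $(t,x)\in\mathcal O$ and all controls $\nu,\tilde\nu$. In particular, with both players restricted to feedbacks,*
$$\sup_\alpha\inf_{\tilde\alpha}J(t,x;\alpha,\tilde\alpha)=V(t,x)=\inf_{\tilde\alpha}\sup_\alpha J(t,x;\alpha,\tilde\alpha).$$

*Proof.* The second inequality is (5.4) with $\theta=T$. By Isaacs' condition, $-V$ is a subsolution of (5.2) with the players exchanged, which gives the first inequality. Any two feedbacks generate a unique strong solution of (5.1), and hence a pair of controls. The last assertion follows. □

The existence of such a $V$ is classical. Without jumps, it holds for every bounded continuous $f$, see [11, 23]. For games with jumps, see [3].

REMARK 5.3. (*Systems without noise*) Any system (5.1) satisfies (N) once an independent scalar Brownian motion is appended to the state, and $V$ remains a solution of the enlarged equation. Condition (N) can thus be dropped from Theorem 5.1 and Corollary 5.2 if the feedbacks may depend on the current value of this Brownian motion. It may be observed by both players.

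The construction does not rely on the time variable, so it also yields stationary feedbacks.

THEOREM 5.4. *Let the coefficients be independent of time. Let (C) hold, and let (N) hold on $\mathbb R^d$. Let $k>0$, and let $g(x,u,y)$ be bounded and continuous. Suppose that $V$ is a bounded continuous viscosity subsolution of*
$$-kV+\max_{u\in U}\min_{y\in Y}\big\{\mathcal L^{u,y}V+\mathcal I^{u,y}V+g(\cdot,u,y)\big\}=0\quad\text{on }\mathbb R^d.$$
*Then, for every $\varepsilon>0$, there is a locally Lipschitz map $\alpha:\mathbb R^d\to U$ such that, with $X:=X_{0,x}^{\alpha,\tilde\nu}$,*
$$V(x)\le\mathbb E\Big[\int_0^\infty e^{-ks}g\big(X_s,\alpha(X_s),\tilde\nu_s\big)\,ds\Big]+\varepsilon\quad\text{for all }x\text{ and }\tilde\nu .$$

*Proof.* Add $g-k\varphi$ inside the minimum in (5.3). The resulting operators satisfy Assumption A on $\mathbb R^d$, and $V-\eta$ is a strict subsolution for $G^\lambda-k\eta/2$. As in the proof of Theorem 5.1, we obtain a smooth $w$ with $|w-V|\le2\eta$, and a map $\alpha=\gamma\circ\ell$, such that
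$$\big(\mathcal L^{\alpha(x),y}+\mathcal I^{\alpha(x),y}-k\big)w(x)+g(x,\alpha(x),y)>0\quad\text{for all }x,y .$$
Then $e^{-ks}w(X_s)+\int_0^se^{-kr}g(X_r,\alpha(X_r),\tilde\nu_r)\,dr$ is a bounded submartingale. It remains to let $s\to\infty$ and take $\eta=\varepsilon/2$. □

### 5.3. Unbounded controls and semicontinuous rewards.

We finally consider the one-player problem of [5]. Here $Y$ is a singleton, $U$ is closed and possibly unbounded, and controls are square integrable. Let $f$ be lower-semicontinuous and bounded from below. The value function $V:=\sup_\nu J(\cdot\,;\nu)$ may now be discontinuous or infinite.

COROLLARY 5.5. *Let (N) and (C) hold. Let $C\subset[0,T)\times\mathbb R^d$ be compact, and let $\varphi:C\to\mathbb R$ be upper-semicontinuous with $\varphi<V$. Then there is a bounded feedback $\alpha$ such that $J(t,x;\alpha)>\varphi(t,x)$ for every $(t,x)\in C$.*

*Proof.* Let $f_n\uparrow f$ be bounded Lipschitz functions. The sets $U_n:=\gamma([-n,n])$ are compact and satisfy (C). Let $V_n$ be the value function associated with $(U_n,f_n)$. It is bounded, and it is continuous by the usual $\mathbb L^2$ estimates for (5.1). By [5, Remark 5.2 and Corollary 5.6], it is a viscosity solution of (5.2) with $U_n$ in place of $U$.

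Every control $\nu$ is the $\mathbb L^2(dt\otimes d\mathbb P)$-limit of Borel nearest-point projections on $U_n$. The same estimates give
$$\sup_nV_n(t,x)\ge\mathbb E\big[f_j(X^\nu_{t,x}(T))\big]\quad\text{for every }j.$$
By monotone convergence, $V_n\uparrow V$.

The sets $\{V_n>\varphi\}$ are open in $C$ and increase to $C$. Hence $V_n\ge\varphi+2\varepsilon$ on $C$ for some $n$ and some $\varepsilon>0$. Theorem 5.1, applied to $V_n$ with $\theta=T$, gives a $U_n$-valued feedback $\alpha$. Since $f\ge f_n$, it satisfies $J(\cdot\,;\alpha)\ge V_n-\varepsilon>\varphi$ on $C$. □
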